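# THE PRICE OF HIDDEN ARMS: POOL SIZE, ALIASING AND MINIMAX RATES IN POOLED CATE LEARNING

Claude

*Autonomous unpublished manuscript*

## Abstract

Can noisy pooled reports still calibrate themselves when an experiment has more than two arms? We consider $G$ pools of fixed size $k$, with $K$ hidden treatment arms, known propensities, bounded outcomes, and conditional average treatment effects (CATEs) of Hölder smoothness $\beta\le1$ in dimension $d$. Each pool reports its largest dose, or its coordinatewise OR in a factorial design, through a common unknown invertible channel. For two arms, the minimax squared risk is known to have order $G^{-\alpha}+(GI)^{-1/2}$, where $\alpha=2\beta/(2\beta+d)$ and $I$ measures the information in validation and propensity variation. We determine the law for every fixed $K$, under fixed overlap and for compact channel classes with positive diagonals and nonempty interior. The calibration term is $I^{-1}$ when $k<K$ and $(GI^{K-1})^{-1/K}$ when $k\ge K$. In the second case, a further term $e^{-\Theta(I)}$ appears exactly when an explicit aliasing condition holds. With three or more ordered doses, constant propensities and no validation, pools can therefore be either too small or too large for identification. No symmetric pooling rule restores the two-arm calibration rate. Under constant propensities and without validation, every such rule has risk at least of order $G^{-1/\lceil2\sqrt{K-1}\rceil}$. We construct a randomized rule with calibration term at most of order $G^{-1/\lceil\sqrt{8(K-1)}\rceil}$.

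## 1. Introduction

Anonymous (2026) studies randomized experiments that release each person's covariates and outcome, but only a noisy OR of the binary assignments in each pool. That paper proves the minimax law

$$G^{-\alpha}+(GI)^{-1/2},\qquad I=1+m+G\sigma_0,$$

where $m$ pools are validated and $\sigma_0$ bounds the propensity variance from below. Three conclusions follow. Every fixed pool size $k\ge2$ gives the same rate. Consistency requires neither validation nor propensity variation. Calibration affects the rate only when $d<2\beta$.

We show that all three conclusions depend on having two arms. With ordered doses, the counterpart of the OR is the largest dose in the pool. With a factorial treatment, it is the vector of factorwise ORs. For these reports, under the conditions of Section 2, Proposition 1 gives the risk law

$$G^{-\alpha}+\begin{cases}I^{-1},&k<K,\\ (GI^{K-1})^{-1/K},&k\ge K\text{ without aliasing},\\ (GI^{K-1})^{-1/K}+e^{-\Theta(I)},&k\ge K\text{ with aliasing}.\end{cases}$$

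The polynomial terms come from small channel changes that conceal small effect changes. The exponential term comes from two separated models that generate the same unvalidated data. We call this *aliasing*. It cannot occur with two arms, but it occurs with three equally likely doses, pools of three, and reporting errors below 10%.

The lower bounds continue to hold if validation is adaptive and reveals every assignment in the selected pools. Changing the report can help, but only to a limited extent. For constant propensities, Proposition 2 shows that the best calibration exponent over all symmetric, possibly randomized, pooling rules has order $K^{-1/2}$.

## 2. Observation model and risk

There are $G$ independent pools of $k\ge1$ iid members. Each member has covariates $X\in[0,1]^d$ with arbitrary law, an arm $A\in\mathcal A=\{0,\dots,K-1\}$ with $K\ge2$, and outcome $Y=Y(A)$, where $|Y(a)|\le1$. Given $X$, the arm is independent of the potential outcomes. Its conditional law is known and satisfies

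$$e(X)\in\Delta_\eta=\Big\{p:\ \min_ap_a\ge\eta,\ \sum_ap_a=1\Big\},\qquad0<\eta\le1/K.$$

The targets $\tau_a(x)=\mathbb E[Y(a)-Y(0)\mid X=x]$ obey $|\tau_a(x)-\tau_a(x')|\le L_\tau|x-x'|^\beta$, with $L_\tau>0$ and $0<\beta\le1$. Nothing else is assumed smooth.

A *symmetric rule* is a known kernel that draws one of $N$ states $T$ from $(A_1,\dots,A_k)$ and ignores their order. Our main case is the *join rule*. Here $\mathcal A$ carries a partial order $\preceq$ in which any two arms have a least upper bound, $N=K$, and

$$T=A_1\vee\dots\vee A_k.$$

A total order gives the largest dose. The coordinatewise order on $\{0,1\}^r$ gives factorwise ORs, with $K=2^r$.

The report $S$ depends on the pool only through $T$, with $Q_{st}=\Pr(S=s\mid T=t)$. The unknown $Q$ belongs to a known class $\mathcal Q$. We assume throughout that $\mathcal Q$ is *regular*: it is a compact set of invertible $N\times N$ column-stochastic matrices with positive diagonals, and it has nonempty interior among matrices with unit column sums. The two-arm class of Anonymous (2026) is regular, as is

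$$\mathcal Q_\delta=\{Q:\ Q_{tt}\ge1-\delta\text{ for all }t\},\qquad0<\delta<1/2.$$

We observe all covariates, outcomes and reports. We also observe $T$ on an independent uniform subset of $m\le G$ pools.

The class $\mathcal P(\sigma_0)$ requires the covariance matrix of $(e_a(X))_{a\ne0}$ to have smallest eigenvalue at least $\sigma_0$. We take $0\le\sigma_0\le\sigma_*$, where $\sigma_*$ is any fixed value for which the class is nonempty. Write

$$R^*=\inf_{\hat\tau}\sup_{P\in\mathcal P(\sigma_0)}\sum_{a\ne0}\mathbb E\|\hat\tau_a-\tau_a\|^2_{L^2(P_X)},$$

$$\alpha=\frac{2\beta}{2\beta+d},\qquad I=1+m+G\sigma_0,\qquad r_\nu=(GI^{\nu-1})^{-1/\nu}.$$

Estimators may use $e$, $\sigma_0$, and the fixed inputs: $K,k,\eta,d,\beta,L_\tau,\sigma_*,\mathcal Q$, and the rule. Positive constants $c,C$ depend only on the fixed inputs, never on $G,m,\sigma_0$. Since $I\le3G$, we have $G^{-1}\le Cr_\nu$.

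Vector powers and the product $\circ$ are coordinatewise. The indicator vector of a set $U$ is $\mathbf 1_U$, and $\mathbf S,\mathbf T$ are the indicator vectors of $S,T$.

## 3. The cost of additional hidden arms

### 3.1 The risk law for join reports

Let $Z_{at}=\mathbf 1\{t\preceq a\}$. This matrix is unitriangular in any linear extension of $\preceq$, so it is invertible. Define

$$B(Q,p)=QZ^{-1}\operatorname{diag}\{(Zp)^k\}.$$

Call the model *aliased* if there are $p\in\Delta_\eta$, channels $Q,Q'\in\mathcal Q$, and distinct subsets $U,U'\subseteq\mathcal A$ such that

$$B(Q,p)\mathbf 1=B(Q',p)\mathbf 1,\qquad B(Q,p)\mathbf 1_U=B(Q',p)\mathbf 1_{U'}.\tag{1}$$

**Proposition 1 (Minimax risk for $K$ arms).** For the join rule in the model of Section 2, the following hold uniformly in $G,m,\sigma_0$.

1. If $k<K$, then $R^*\asymp G^{-\alpha}+I^{-1}$.
2. If $k\ge K$ and the model is not aliased, then $R^*\asymp G^{-\alpha}+r_K$.
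3. If $k\ge K$ and the model is aliased, then
$$c\,(G^{-\alpha}+r_K+e^{-CI})\le R^*\le C\,(G^{-\alpha}+r_K+e^{-cI}).$$

The lower bounds remain valid if the $m$ pools are selected sequentially using all available data, and each selection reveals $T$ and all $k$ assignments.

Let $\star$ be the top arm. Row $\star$ of $Z$ is all ones, so $\mathbf 1^\top B(Q,p)\mathbf 1_U=\mathbf 1\{\star\in U\}$. The sets in (1) therefore both contain $\star$ or both omit it. After taking complements, we may assume that both omit it. For $K=2$, condition (1) would then force a column of an invertible matrix to vanish. Two-arm models are thus never aliased, and part 2 contains the law of Anonymous (2026).

### 3.2 Why the threshold is $k=K$

For a function $g$ of $(X,Y)$, put $\theta_a=\mathbb E[g\mid A\preceq a]$ and $\bar e=\mathbb Ee(X)$. Since $(Z\mathbf T)_a=\prod_i\mathbf 1\{A_i\preceq a\}$, independence of the members gives

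$$\mathbb E\Big[\mathbf S\prod_{i\le j}g(X_i,Y_i)\Big]=B(Q,\bar e)\,\theta^j,\qquad0\le j\le k.\tag{2}$$

When the entries of $\theta$ are distinct, the vectors $\theta^0,\dots,\theta^{K-1}$ are linearly independent. A change in $Q$ can then absorb any small change in all of them. The first moment that resists this adjustment has order $K$, and it requires $K$ members.

### 3.3 An aliased three-dose experiment

Take three equally likely ordered doses, $k=3$, and outcomes in $\{-1,1\}$. Compare arm means $(0,\tfrac12,-\tfrac12)$ under $Q$ with arm means $(\tfrac14,\tfrac14,-\tfrac12)$ under $Q'$, where

$$Q=\frac1{208}\begin{pmatrix}208&19&0\\0&189&7\\0&0&201\end{pmatrix},\qquad Q'=\frac1{208}\begin{pmatrix}208&0&7\\0&208&0\\0&0&201\end{pmatrix}.$$

Both channels lie in $\mathcal Q_{1/10}$, and outcomes are uniform signs in both models. Put $\xi=\prod_i(1+Y_i/4)-1$. The two conditional laws of $T$ given the outcomes are

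$$\frac{(1,7,19)+\xi(0,8,-8)}{27},\qquad\frac{(1,7,19)+\xi(1,7,-8)}{27}.$$

Applying the respective channels gives the same report law,

$$\frac{(341,1456,3819)+\xi(152,1456,-1608)}{5616}.$$

The unvalidated data are identically distributed, although the low-dose effect is $1/2$ in one model and zero in the other.

**Corollary 1 (A window for the pool size).** Take $K\ge3$ ordered doses, the join rule, $\mathcal Q=\mathcal Q_\delta$, and $m=\sigma_0=0$. Put $\omega=\eta/(1-\eta)<1$.

- If $k\ge K$ and $\omega^k>8K\delta$, then $R^*\asymp G^{-\alpha}+G^{-1/K}$.
- If $k<K$ or $\omega^k\le\delta/K$, then $R^*\asymp1$.

Whenever some pool size permits uniform consistency, the largest such size is therefore $\log(1/\delta)/\log(1/\omega)+O_K(1)$.

## 4. How much validation do $K$ arms require?

With a known channel, the rate is $G^{-\alpha}$. Proposition 1 shows that this rate is recovered for $k<K$ exactly when $I\gtrsim G^\alpha$. For $k\ge K$ without aliasing, the condition is

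$$I\gtrsim G^{(K\alpha-1)/(K-1)}.$$

In this case calibration can dominate whenever $d<2\beta(K-1)$.

Aliasing adds the requirement $I\ge c\log G$ for large $G$, while $I\ge C\log G$ makes the exponential term negligible. Some calibration information is then necessary in every dimension.

**Table 1.** Join reports with $d=\beta=1$ and $\sigma_0=0$.

| Design | Risk at $m=0$ | Order of $m$ needed for $G^{-2/3}$ |
|---|---|---|
| Two arms, $k\ge2$ | $G^{-1/2}$ | $G^{1/3}$ |
| Three doses, $k\ge3$, not aliased | $G^{-1/3}$ | $G^{1/2}$ |
| Three doses, $k\ge3$, aliased | $1$ | $G^{1/2}$ |
| $2\times2$ factorial, $k\ge4$, not aliased | $G^{-1/4}$ | $G^{5/9}$ |
| Any $k<K$ | $1$ | $G^{2/3}$ |

## 5. Can a different pooling rule do better?

A pool could report its arm counts, its most common arm, or a randomized summary with many states. The next result covers all these choices.

**Proposition 2 (Limits of symmetric pooling).** Restrict the model of Section 2 to a fixed constant propensity $p\in\Delta_\eta$, so that $I=1+m$. Let $\nu=\lceil2\sqrt{K-1}\rceil$.

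1. For every pool size, symmetric rule and regular channel class,
$$R^*\ge c\,(G^{-\alpha}+r_\nu).$$
If $k<\nu$, then also $R^*\ge c/I$. Both bounds allow the stronger validation of Proposition 1.
2. If $k^2\ge8(K-1)$, there is a randomized symmetric rule, depending on $p$, such that for every regular channel class on its states,
$$R^*\le C\,(G^{-\alpha}+r_k).$$

For $K\le4$ we have $\nu=K$, so an unaliased join rule with $k\ge K$ is rate-optimal among all symmetric rules. For $K\ge9$, part 2 with $k=\lceil\sqrt{8(K-1)}\rceil$ uses smaller pools and has a better calibration exponent.

The square root comes from a dimension count. An unknown invertible channel preserves only the linear relations among moment vectors. If $j$ vectors have rank $r$, their relations have $r(j-r)\le j^2/4$ free coefficients, and these must determine $K-1$ effects. The rule in part 2 writes the effects directly into those coefficients.

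## 6. Related work

Anonymous (2026) is the closest work and supplies the observation model and the two-arm law. We adapt its sign-valued lower-bound family, its product moments, and its calibrated minimum-distance criterion. We know of no earlier risk law for this experiment with $K\ge3$, or bound over all symmetric rules in that case.

Equation (2) describes several signed mixtures with common atoms. For a single $K$-component mixture observed in groups, Vandermeulen and Scott (2019) prove that the identifying group size is $2K-1$. In multi-illumination imaging, Liu et al. (2022, Theorem 2.1 and Proposition 2.1) show that the resolution for $K$ sources scales as the $K$th root of the noise level. That root has the same algebraic origin as ours. Their recovery theorem treats separated sources up to relabeling. Treatment effects require labeled recovery even when atoms coincide, which is where aliasing arises. We also determine how the error depends on channel accuracy.

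Moment matching and polynomial test functions are established tools for mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020). Learning a low-dimensional span before solving a moment problem appears in Doss et al. (2023).

For individual reports, Hu (2008) identifies models with a misclassified multivalued regressor using an instrument, with distinctness and ordering conditions. Zhou and Tchetgen Tchetgen (2024) study a hidden binary treatment with proxies. Kennedy et al. (2024) and Liu and Neykov (2026) give CATE minimax rates when assignments are observed.

## 7. Discussion

With several arms, pool size determines whether join reports can calibrate themselves. Small pools lack the necessary moments. For ordered doses, large pools make low-dose states so rare that reporting errors can imitate them.

These are worst-case results at fixed $K$ and $k$, and the constants may grow quickly with both. Regularity excludes classes with structural zeros, such as errors confined to adjacent doses. Our estimator receives $\sigma_0$, unlike that of Anonymous (2026), and we make no claim about its performance at small budgets. Two quantities remain undetermined: the constant in the exponential term, and the optimal order in Proposition 2, where the bounds differ by a factor of about $\sqrt2$.

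**Appendix organization.** Appendix A proves the lower bounds in both propositions. Appendix B proves the upper bounds. Appendix C proves Corollary 1.

## Appendix A: Channel changes conceal effect changes

### P1. The regression term

Take uniform $X$ and fix a legal propensity and channel. Reveal every assignment, after which $T$ and $S$ add no information. Let outcomes be signs, with mean $f(X)$ in arm 1 and mean zero in all other arms.

Partition the cube into cells of width $w\asymp G^{-1/(2\beta+d)}$. On each cell let $f$ be $\pm c_1$ times the $\beta$th power of the distance to the cell boundary. For small $c_1$, all these functions satisfy the Hölder condition and $|f|\le1/2$.

Flipping one sign gives squared separation of order $c_1^2w^{2\beta+d}$ and total Kullback–Leibler divergence at most $CGc_1^2w^{2\beta+d}\le1$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then forces a constant expected fraction of sign errors among the $w^{-d}$ cells. Hence $R^*\ge cw^{2\beta}\ge cG^{-\alpha}$.

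### P2. A constant-effect family and a testing bound

Take uniform $X$ and $p\in\Delta_\eta$. If $\sigma_0=0$, set $e\equiv p$. Otherwise choose a legal propensity $e^*$ whose covariance has smallest eigenvalue at least $\sigma_*$. This is possible because every law on $\Delta_\eta$ is a measurable image of the uniform law. Set

$$e=(1-t)p+te^*,\qquad t=\sqrt{\sigma_0/\sigma_*}.$$

This propensity is legal for $\mathcal P(\sigma_0)$, and $|e-p|\le C\sqrt{\sigma_0}$.

For $\mu\in p^\perp\subset\mathbb R^K$, let the potential outcomes be signs with means $\rho\{\mu_a-e(X)^\top\mu\}$. We keep $\rho>0$ small enough that these means lie in $[-1/2,1/2]$. Then $\tau_a=\rho(\mu_a-\mu_0)$, and these contrasts determine $\mu\in p^\perp$. The observed $Y$ is a uniform sign independent of $X$, and

$$\Pr(A=a\mid X,Y)=e_a(X)\big[1+\rho\{\mu_a-e(X)^\top\mu\}Y\big]\ge\eta/2.\tag{3}$$

For assignments drawn iid from $p$, define

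$$v_j(\mu)=\mathbb E\Big[\mathbf T\prod_{i\le j}\mu_{A_i}\Big],\qquad0\le j\le k,$$

and put $v_j=0$ for $j>k$. The entries of $v_0$ sum to one, and those of every other $v_j$ sum to zero. When $e\equiv p$, expanding the product of (3) over members and using symmetry gives

$$\Pr(S=\cdot\mid X_{1:k},Y_{1:k})=\sum_{J\subseteq\{1,\dots,k\}}\rho^{|J|}\,Qv_{|J|}(\mu)\prod_{i\in J}Y_i.\tag{4}$$

Now compare two such models with the same $e$. Suppose the following bounds hold for all values of the conditioning variables:

- The laws of $S$ given a pool's covariates and outcomes have Hellinger affinity at least $e^{-a_0}$.
- The laws of $(A_{1:k},T)$ given its covariates, outcomes and report have affinity at least $e^{-a_1}$.

Under sequential validation, the next pool is a function of past observations and parameter-free randomness. By independence of pools, its hidden variables have the conditional law in the second condition. Integrating out the validations in reverse order, and then the reports, shows that the complete transcripts have affinity at least $e^{-Ga_0-ma_1}$.

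Two densities with affinity $\mathsf a$ have overlap $\int\min(f,f')\ge\mathsf a^2/2$. The two losses of any estimate sum to at least $|\tau-\tau'|^2/2$. Therefore

$$R^*\ge\tfrac18|\tau-\tau'|^2e^{-2(Ga_0+ma_1)}.\tag{5}$$

### P3. The polynomial calibration terms

**Lemma A.1 (A concealed curve).** Take $\nu=K$ for the join rule, or $\nu=\lceil2\sqrt{K-1}\rceil$ for any symmetric rule. For $h$ near zero, there are smooth curves $\mu_h\in p^\perp$ and $Q_h\in\mathcal Q$ such that $\partial_h\mu_h\ne0$ at zero and $Q_hv_j(\mu_h)$ is constant in $h$ for every $j<\nu$.

*Proof.* We first find a curve $\mu_h$ and a set $\mathcal J\subseteq\{0,\dots,\nu-1\}$ containing $0$ with two properties. The vectors $v_j(\mu_h)$, $j\in\mathcal J$, are linearly independent. Every other $v_j(\mu_h)$ with $j<\nu$ is a linear combination of them whose coefficients do not depend on $h$.

For the join rule, put $F=Zp$ and $\theta_a=\{Z(p\circ\mu)\}_a/F_a$. As $\mu$ ranges over $p^\perp$, the vector $\theta$ ranges over all vectors with $\theta_\star=0$. As in (2),

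$$Zv_j(\mu)=F^k\circ\theta^j,\qquad0\le j\le k.\tag{6}$$

Choose $\theta$ with distinct entries. By the Vandermonde determinant, we may take $\mathcal J=\{0,\dots,\min(k,K-1)\}$ and any line in $p^\perp$ through the corresponding $\mu$.

For a general rule, let $r$ be the maximum rank of $[v_1(\mu),\dots,v_{\nu-1}(\mu)]$ over $p^\perp$. On some open set, a fixed choice of $r$ columns is linearly independent and spans the others. The coefficients of the other columns define a smooth map into $\mathbb R^{r(\nu-1-r)}$, and

$$r(\nu-1-r)\le(\nu-1)^2/4<K-1=\dim p^\perp.$$

Near a point where the derivative of this map has maximal rank, the constant rank theorem gives a level set of positive dimension. Take a curve with nonzero velocity in that level set. Let $\mathcal J$ consist of $0$ and the $r$ chosen indices. The vector $v_0$ is independent of the chosen columns because their entries sum to zero.

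In both cases, let $V_h$ have columns $v_j(\mu_h)$, $j\in\mathcal J$. For an interior point $Q_0$ of $\mathcal Q$, set

$$Q_h=Q_0\big\{\mathrm{Id}+(V_0-V_h)(V_h^\top V_h)^{-1}V_h^\top\big\}.$$

The columns of $V_0-V_h$ sum to zero, so $Q_h\in\mathcal Q$ for small $h$. Also $Q_hV_h=Q_0V_0$. The constant linear relations extend this equality to all $j<\nu$. ∎

Compare $(\mu_0,Q_0)$ and $(\mu_h,Q_h)$ in the family of P2. The $h$-derivative of the conditional report law is a polynomial in $\rho,e(X_1),\dots,e(X_k)$ with bounded coefficients. At $e\equiv p$, equation (4) and Lemma A.1 show that it is $O(\rho^\nu)$, and zero if $k<\nu$. The two report laws therefore differ by at most

$$Ch\big(\rho^\nu\mathbf 1\{k\ge\nu\}+\sqrt{\sigma_0}\big).$$

An interior channel has positive entries, so all report probabilities are bounded below for small $h$. We may thus take

$$a_0=Ch^2\big(\rho^{2\nu}\mathbf 1\{k\ge\nu\}+\sigma_0\big).$$

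Each factor (3), and each entry of $Q_h$, changes by a ratio $1+O(h)$. By Bayes' rule, the two conditional laws of $(A_{1:k},T)$ have a common support and likelihood ratio $1+O(h)$. We may take $a_1=Ch^2$.

Set $h=cI^{-1/2}$. Choose $\rho=c(I/G)^{1/(2\nu)}$ when $k\ge\nu$, and $\rho=c$ otherwise. In both cases $Ga_0+ma_1\le C$. Since $|\tau-\tau'|\ge c\rho h$, inequality (5) gives

$$R^*\ge cr_\nu\quad(k\ge\nu),\qquad R^*\ge c/I\quad(k<\nu).$$

Because $r_\nu\le C/I$, the first bound also holds for $k<\nu$.

### P4. The aliasing term

Suppose (1) holds, with $\star\notin U\cup U'$. Choose $\mu,\mu'\in p^\perp$ corresponding to $\theta=\mathbf 1_U$ and $\theta'=\mathbf 1_{U'}$, and fix a small $\rho$. Their effects differ by a fixed amount.

Every positive power of an indicator vector equals that vector. Hence (1) and (6) give $Qv_j(\mu)=Q'v_j(\mu')$ for all $j$. By (4), the report laws coincide at $e\equiv p$. At the propensity of P2, they differ by $O(\sqrt{\sigma_0})$.

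Given the covariates and outcomes, the event $\{A_1=\dots=A_k=S=s\}$ has probability at least $(\eta/2)^k\min(Q_{ss},Q'_{ss})$ in both models. All report probabilities are therefore bounded below, and the report affinity is at least $\max(c,1-C\sigma_0)\ge e^{-C'\sigma_0}$. The same event bounds the validation affinity below by a positive constant.

Inequality (5) gives $R^*\ge ce^{-CI}$. Together with P1 and P3, this proves all the lower bounds. ∎

## Appendix B: Stable inversion attains the bounds

For $G<6$, return zero. Otherwise form three disjoint folds of $n=\lfloor G/3\rfloor$ pools.

We use the following consequence of Bernstein's inequality, applied entrywise. If $z_1,\dots,z_n$ are iid vectors of fixed dimension with $\|\mathbb Ezz^\top\|\le1$ and $|z|^2\le C/\lambda$, then

$$\Pr\Big(\Big\|n^{-1}\sum_iz_iz_i^\top-\mathbb Ezz^\top\Big\|>\tfrac12\Big)\le Ce^{-cn\lambda}.\tag{7}$$

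### P5. Scalar estimates suffice for function estimation

Let $\Lambda$ be the matrix with columns $\mathbb E[\mathbf S\mid A_1=a]$.

**Lemma B.1 (Transfer to CATE risk).** Suppose that $\Lambda$ has a uniformly bounded left inverse. Suppose also that, for any bounded $g(X,Y)$ chosen from folds 1–2, the moments $M_b(g)=\mathbb E[g\mathbf 1\{A=b\}]$ have estimates satisfying

$$\mathbb E\big[(\hat M_b-M_b(g))^2\,\mathbf 1\{\|g\|_{L^2(P)}\le1\}\big]\le\mathcal E.\tag{8}$$

Then $R^*\le C(G^{-\alpha}+\mathcal E)$.

*Proof.* Fix $a\ne0$. We learn a span of fixed dimension that nearly contains $\tau_a$, and then estimate coordinates in that span.

Consider the bounded observable vector

$$\zeta=\big(\mathbf SY_1/e_a(X_1),\ \mathbf SY_1/e_0(X_1)\big)\in\mathbb R^{2N}.$$

If $\Lambda^+$ is the left inverse, then $\mathbb E[\Lambda^+\mathbf S\mid A_1,X_1,Y_1]=\mathbf 1_{\{A_1\}}$. Stack row $a$ of $\Lambda^+$ and the negative of row $0$ into a bounded unknown vector $\gamma$. Randomization gives $\mathbb E[\gamma^\top\zeta\mid X_1]=\tau_a(X_1)$.

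On fold 1, let $\Phi$ be the histogram regression of $\zeta$ on $X_1$, using cubes of width $w\asymp G^{-1/(2\beta+d)}$ and the value zero on empty cubes. Then $|\Phi|\le C$. By linearity, $\gamma^\top\Phi$ is the histogram regression of $\gamma^\top\zeta$. A cube of mass $q$ and count $n_q$ contributes estimation error at most $Cq\,\mathbb E(1+n_q)^{-1}\le C/n$. Thus

$$\mathbb E\|\gamma^\top\Phi-\tau_a\|^2\le C(w^{2\beta}+w^{-d}/n)\le CG^{-\alpha}.\tag{9}$$

Let $\Sigma=\int\Phi\Phi^\top dP_X$, and let $\hat\Sigma$ be its empirical version from the first members of fold 2. Put

$$\lambda=G^{-\alpha},\qquad H=\Sigma+\lambda\,\mathrm{Id},\qquad\hat H=\hat\Sigma+\lambda\,\mathrm{Id},\qquad\psi=\hat H^{-1/2}\Phi.$$

Apply (7) to $z=H^{-1/2}\Phi$. The event $\mathcal N$ that $\hat H-H/2$ is positive semidefinite fails with probability at most $Ce^{-cG^{1-\alpha}}\le CG^{-\alpha}$. On $\mathcal N$, we have $\|\int\psi\psi^\top dP_X\|\le2$.

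Write $t=\int\psi\tau_a\,dP_X$ and $g_{lb}=\eta Y\psi_l(X)/\{\sqrt2e_b(X)\}$. On $\mathcal N$ these functions have norm at most one, and

$$t_l=(\sqrt2/\eta)\{M_a(g_{la})-M_0(g_{l0})\}.$$

By (8), there is an estimate with $\mathbb E[|\hat t-t|^2\mathbf 1_{\mathcal N}]\le C\mathcal E$. Output $\psi^\top\hat t$, clipped to $[-2,2]$.

On $\mathcal N$, the operator $\Pi f=\psi^\top\int\psi f\,dP_X$ has norm at most 2. Hence

$$\|\psi^\top\hat t-\tau_a\|\le\sqrt2|\hat t-t|+3\|\gamma^\top\Phi-\tau_a\|+\|\Pi(\gamma^\top\Phi)-\gamma^\top\Phi\|.$$

The last function equals $\Phi^\top\hat H^{-1}\{(\Sigma-\hat\Sigma)\gamma-\lambda\gamma\}$. On $\mathcal N$, its norm is at most

$$2|H^{-1/2}(\hat\Sigma-\Sigma)\gamma|+2\sqrt\lambda\,|\gamma|.$$

Given fold 1, the vector in the first term is a centered average of $n$ copies of $z\,\Phi^\top\gamma$. Its second moment is at most $C/n$, since $\mathbb E|z|^2\le2N$ and $|\Phi^\top\gamma|\le C$. Combining these bounds with (9), and using the bounded loss outside $\mathcal N$, proves the lemma. ∎

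### P6. A preliminary channel estimate

For the join rule, with $F=Z\bar e$,

$$\Lambda=QZ^{-1}\operatorname{diag}(F^{k-1})Z.\tag{10}$$

Its inverse is uniformly bounded. Let $\hat e\in\Delta_\eta$ be the average of $e(X_1)$ over all pools. We construct $\hat Q\in\mathcal Q$ such that

$$\Pr(\|\hat Q-Q\|>t)\le Ce^{-cIt^2}\quad(0<t\le1),\qquad\mathbb E\|\hat Q-Q\|^2\le C/I.\tag{11}$$

Since $\mathcal Q$ is bounded, the first bound implies the second. Replacing an estimate by a nearest point of $\mathcal Q$ at most doubles its error. Undefined estimates are given a fixed default value.

If $m\ge G\sigma_0$, use the validated frequencies of $S$ given $T$. Each state has probability at least $\eta^k$. Hoeffding's inequality, applied to the state counts and then to the conditional frequencies, gives the tail $Ce^{-cmt^2}$.

If $m<G\sigma_0$, regress $\mathbf S$ on $e(X_1)$ by least squares, using $\mathbb E[\mathbf S\mid X_1]=\Lambda e(X_1)$. Put $\Gamma=\mathbb Eee^\top$. For every $x\in\mathbb R^K$,

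$$x^\top\Gamma x\ge\sigma_0\sum_{a\ne0}(x_a-x_0)^2+(x^\top\bar e)^2\ge c\sigma_0|x|^2.$$

Thus $z=\Gamma^{-1/2}e(X_1)$ satisfies $\mathbb Ezz^\top=\mathrm{Id}$ and $|z|^2\le C/\sigma_0$. By (7), outside an event of probability $Ce^{-cG\sigma_0}$,

$$\|\hat\Lambda-\Lambda\|\le C\sigma_0^{-1/2}\Big\|G^{-1}\sum_{\rm pools}\{\mathbf S-\Lambda e(X_1)\}z^\top\Big\|.$$

The summands have centered entries with variance at most one and size at most $C\sigma_0^{-1/2}$. Bernstein's inequality gives $\Pr(\|\hat\Lambda-\Lambda\|>t)\le Ce^{-cG\sigma_0t^2}$. Solve (10) for $Q$ using $\hat\Lambda$ and $\hat e$. The error is at most $C(\|\hat\Lambda-\Lambda\|+|\hat e-\bar e|)$, and Hoeffding's inequality controls the second term.

Since $\max(m,G\sigma_0)\ge(I-1)/2$, both cases give (11).

### P7. Labeled inversion without separation

**Lemma B.2 (Stability).** Let $p\in\Delta_\eta$, $Q,Q'\in\mathcal Q$, and $\theta,\theta'\in[-\eta^{-1/2},\eta^{-1/2}]^K$. Write $B=B(Q,p)$ and $B'=B(Q',p)$. Suppose that $\epsilon,h>0$ satisfy

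$$\max_{0\le j\le K}|B\theta^j-B'\theta'^j|\le\epsilon,\qquad\|Q-Q'\|\le h.$$

There is a constant $h_0>0$ such that, whenever $h\le h_0$,

$$|\theta-\theta'|\le C\big(\epsilon+\epsilon^{1/K}h^{1-1/K}\big).\tag{12}$$

If the model is not aliased, (12) holds for every $h$.

*Proof.* For a polynomial $f$ of degree at most $K$, let $\|f\|$ be the sum of its absolute coefficients. Applying $f$ coordinatewise gives

$$|Bf(\theta)-B'f(\theta')|\le\epsilon\|f\|.\tag{13}$$

Since $B'^{-1}$ is uniformly bounded, there is a constant $C_0$ with

$$|f(\theta')-f(\theta)|_\infty\le C_0\big(\|Q-Q'\|\,|f(\theta)|_\infty+\epsilon\|f\|\big).\tag{14}$$

Fix an arm $a$ with $D=|\theta'_a-\theta_a|>0$. For a radius $s>0$, define

$$U=\{b:|\theta_b-\theta_a|\le s\},\qquad f_s(t)=\prod_{b\notin U}\frac{t-\theta_b}{\theta_a-\theta_b},\qquad q_s(t)=(t-\theta_a)f_s(t).$$

The product has at most $K-1$ factors. Each is at most 2 in absolute value when $|t-\theta_a|\le s$. Consequently,

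$$\|f_s\|+\|q_s\|\le C\max(1,s^{1-K}),\qquad|q_s(\theta)|_\infty\le2^Ks.\tag{15}$$

*Nearby channels.* Set $h_0=(2^{2K+2}C_0)^{-1}$ and $s=D/(2^{2K+1}C_0h)$. For $h\le h_0$ we have $s\ge2D$, so every factor of $f_s(\theta'_a)$ is at least $1/2$. Coordinate $a$ of (14), applied to $q_s$, gives

$$2^{-K}D\le2^{-K-1}D+C\epsilon\max\{1,(h/D)^{K-1}\}.$$

Rearranging proves (12).

*Arbitrary channels without aliasing.* By compactness, there is $\gamma_0>0$ such that

$$|B\mathbf 1-B'\mathbf 1|+|B\mathbf 1_U-B'\mathbf 1_{U'}|\ge\gamma_0\tag{16}$$

for all $p,Q,Q'$ and all distinct $U,U'$. Only $h>h_0$ remains, and $D$ is bounded. It therefore suffices to prove $D\le C\epsilon^{1/K}$ for small $\epsilon$.

Fix $L\ge2$. Among the $2K$ radii $s=L^i\epsilon^{1/K}$, $0\le i<2K$, choose one for which no entry of $\theta$ or $\theta'$ has distance from $\theta_a$ in $(s,Ls]$. Such a radius exists because there are only $2K-1$ other entries. Put $U'=\{b:|\theta'_b-\theta_a|\le s\}$. The constants below do not depend on $L$.

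All denominators of $f_s$ exceed $Ls$ in absolute value. Hence $f_s(t)=1+O(1/L)$ for $|t-\theta_a|\le s$, and

$$f_s(\theta)=\mathbf 1_U+O(1/L).$$

By (15), $\epsilon(\|f_s\|+\|q_s\|)\le C\epsilon^{1/K}\le Cs$. Inequality (14) then gives $|q_s(\theta')|_\infty\le Cs$. For $b\notin U'$, dividing by $|\theta'_b-\theta_a|>Ls$ yields $|f_s(\theta'_b)|\le C/L$. Thus

$$f_s(\theta')=\mathbf 1_{U'}+O(1/L).$$

By (13), the left side of (16) is at most $C/L+C\epsilon^{1/K}$. Choose $L$ large and then $\epsilon$ small, so that this is less than $\gamma_0$. It follows that $U=U'$. In particular $a\in U'$, and $D\le s\le L^{2K}\epsilon^{1/K}$. ∎

### P8. The upper bounds in Proposition 1

We verify (8). Work on the event $\|g\|_{L^2(P)}\le1$, which is determined by folds 1–2. All expectations below include its indicator. The vector $\theta$ in (2) then lies in $\Theta=[-\eta^{-1/2},\eta^{-1/2}]^K$.

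Let $\hat b_j$ be the fold-3 average of the statistic in (2). That statistic has second moment at most one, and $B$ is Lipschitz in $p$. Therefore

$$\mathbb E|\hat b_j-B(Q,\hat e)\theta^j|^2\le C/G.$$

The required moments are the coordinates of $Z^{-1}\{(Z\bar e)\circ\theta\}$. Substituting $\hat e$ costs $C/G$, so it suffices to estimate $\theta$.

*Case $k<K$.* The estimate $B(\hat Q,\hat e)^{-1}\hat b_1$ has mean squared error at most $C/I$, by (11).

*Case $k\ge K$ without aliasing.* Choose a measurable minimizer $(\tilde Q,\tilde\theta)$, over the compact set $\mathcal Q\times\Theta$, of

$$G\sum_{j=0}^K|\hat b_j-B(Q',\hat e)\theta'^j|^2+I\|Q'-\hat Q\|^2.\tag{17}$$

Let $\Xi^2$ be one plus the value of (17) at $(Q,\theta)$. Then $\mathbb E\Xi^2\le C$, with no independence needed between the terms. By optimality and the triangle inequality, Lemma B.2 applies with $p=\hat e$, $\epsilon=2\Xi/\sqrt G$ and $h=2\Xi/\sqrt I$. It gives

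$$|\tilde\theta-\theta|^2\le C\Xi^2(G^{-1}+r_K),$$

whose expectation is at most $Cr_K$.

*Case $k\ge K$ with aliasing.* Add the constraint $\|Q'-\hat Q\|\le h_0/2$ to (17). By (11), the true pair is feasible outside an event of probability $Ce^{-cI}$. When it is feasible, the same argument applies with $h=\min(h_0,2\Xi/\sqrt I)$. Otherwise the error is bounded. The mean squared error is at most $C(r_K+e^{-cI})$.

Lemma B.1 completes the proof of Proposition 1. ∎

### P9. The rule in Proposition 2

**Construction.** Let $r=\lfloor k/2\rfloor$. There are $\lfloor k^2/4\rfloor\ge2(K-1)$ pairs $(i,j)$ with $1\le i\le r<j\le k$. They form a rectangle, so each parity of $j-i$ occurs at least $K-1$ times. Assign each odd pair an index $\ell(i,j)\in\{1,\dots,K-1\}$, using every index. For $u\in\mathbb R^{K-1}$, define

$$c_{ij}(u)=\begin{cases}|u|^{j-i},&j-i\text{ even},\\|u|^{j-i-1}u_{\ell(i,j)},&j-i\text{ odd}.\end{cases}$$

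Take $N=1+\sum_{i=1}^r(K-1)^i$, and split the first $N-1$ coordinates into the corresponding blocks. For $i\le r$, let $w_i(u)$ equal $u^{\otimes i}$ in block $i$ and zero in the other blocks. Choose its last coordinate so that its entries sum to zero. For $r<j\le k$, set

$$w_j(u)=\sum_{i\le r}c_{ij}(u)w_i(u).$$

Each $w_j$ is a homogeneous polynomial map of degree $j$. Let $\tilde w_j$ be the symmetric multilinear map with $\tilde w_j(u,\dots,u)=w_j(u)$. With $\chi_\ell(a)=\mathbf 1\{a=\ell\}-p_\ell$ for $1\le\ell<K$, define

$$\Pr(T=\cdot\mid A_{1:k})=\frac{\mathbf 1}{N}+\kappa\sum_{\emptyset\ne J\subseteq\{1,\dots,k\}}\tilde w_{|J|}\big(\chi(A_i):i\in J\big).$$

For small fixed $\kappa>0$, this is a symmetric probability kernel.

**Observable moments.** Since $\mathbb E\chi(A)=0$, every state has probability $1/N$. The validation estimate of P6 therefore satisfies (11). Column $a$ of $\Lambda$ is $Q\{\mathbf 1/N+\kappa w_1(\chi(a))\}$. The vectors $\chi(a)$ are affinely independent, so $\Lambda$ has a uniformly bounded left inverse.

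For $\|g\|_{L^2(P)}\le1$, put $u=\mathbb E[g\chi(A)]\in[-1,1]^{K-1}$. The moments in (8) are known linear functions of $u$ and $\mathbb Eg$. A sample mean estimates $\mathbb Eg$ with squared error $C/G$, so it remains to estimate $u$.

Pair the pools of fold 3. In each pair, set $D_i=g(X_i,Y_i)-g(X'_i,Y'_i)$ and use the report of the unprimed pool. Then

$$\mathbb E\Big[\mathbf S\prod_{i\le j}D_i\Big]=\kappa Qw_j(u),\qquad1\le j\le k.\tag{18}$$

Indeed, every term of the kernel other than $J=\{1,\dots,j\}$ leaves an independent centered factor, and $\mathbb E[D_i\chi(A_i)]=u$. The statistic in (18) has second moment at most $2^j$.

**Inversion.** Let $u,u'\in[-1,1]^{K-1}$ satisfy $|Qw_j(u)-Q'w_j(u')|\le\epsilon$ for all $j\le k$, with $\|Q-Q'\|\le h$. By symmetry, assume $s=|u|\ge s'=|u'|$ and $s>0$. For $j>r$,

$$Qw_j(u)-Q'w_j(u')=\sum_{i\le r}\{c_{ij}(u)-c_{ij}(u')\}Qw_i(u)+\sum_{i\le r}c_{ij}(u')\{Qw_i(u)-Q'w_i(u')\}.$$

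The last sum is $O(\epsilon)$. Multiply by $Q^{-1}$ and read off block $i$ to obtain

$$s^i|c_{ij}(u)-c_{ij}(u')|\le C\epsilon.\tag{19}$$

For an even pair, $s^{j-i}-s'^{j-i}\ge s^{j-i-1}(s-s')$. Since $s$ is bounded, (19) gives $s^{k-1}(s-s')\le C\epsilon$.

For an odd pair, write $b=j-i-1$ and $\ell=\ell(i,j)$. Then

$$s^b|u_\ell-u'_\ell|\le|c_{ij}(u)-c_{ij}(u')|+bs^b(s-s').$$

Multiply by $s^{k-1-b}\le Cs^i$ and use the two preceding bounds. Every index $\ell$ occurs, so

$$s^{k-1}|u-u'|\le C\epsilon.$$

The moment $j=1$ separately gives $|u-u'|\le C(\epsilon+hs)$. Thus either $|u-u'|\le2C\epsilon$ or $hs\ge|u-u'|/(2C)$. In both cases,

$$|u-u'|\le C\big(\epsilon+\epsilon^{1/k}h^{1-1/k}\big).$$

Minimize (17) over $\mathcal Q\times[-1,1]^{K-1}$, with the moments (18) in place of (2). The argument of P8 gives (8) with $\mathcal E=Cr_k$. Lemma B.1 completes the proof of Proposition 2. ∎

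## Appendix C: Large pools create aliasing for ordered doses

For $U\subseteq\{0,\dots,K-2\}$ and $F=Zp$, we have $B(Q,p)\mathbf 1_U=Qy_U$, where

$$y_U=\sum_{a\in U}F_a^k\big(\mathbf 1_{\{a\}}-\mathbf 1_{\{a+1\}}\big),\qquad|y_U|_1\le2K(1-\eta)^k.$$

**A necessary condition.** Every $Q\in\mathcal Q_\delta$ satisfies $|Qy-y|_1\le2\delta|y|_1$. If (1) holds, take both sets to omit the top arm. Then

$$\eta^k\le|Z(y_U-y_{U'})|_\infty\le|y_U-y_{U'}|_1\le8K\delta(1-\eta)^k.$$

The model is therefore not aliased when $\omega^k>8K\delta$.

**A sufficient condition.** Suppose $\omega^k\le\delta/K$. Choose $p\in\Delta_\eta$ with $p_0=p_{K-1}=\eta$, and take $U=\{K-2\}$ and $U'=\{0,K-2\}$. Let $Q'$ have every off-diagonal entry equal to $\omega^k$. Define

$$z_t=\frac{\mathbf 1\{t\le K-2\}}{(1-\eta)^k}-1,\qquad Q=Q'+\eta^kQ'\big(\mathbf 1_{\{0\}}-\mathbf 1_{\{1\}}\big)z^\top.$$

The perturbation preserves column sums and changes each entry by at most $\omega^k$. Both matrices thus have nonnegative entries and diagonals at least $1-K\omega^k\ge1-\delta$, so both lie in $\mathcal Q_\delta$.

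The law of $T$ is $Z^{-1}F^k$, and $\Pr(T\le K-2)=(1-\eta)^k$. Hence $z^\top Z^{-1}F^k=0$, which gives the first equality in (1). Also $z^\top y_U=1$, which gives $Qy_U=Q'y_{U'}$. The model is aliased.

Proposition 1 with $I=1$ now yields both parts of Corollary 1. ∎
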